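# Deep Boltzmann Machines Need Width for Both Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep Boltzmann machine with $k$ inputs and $m$ outputs in its visible layer is known to approximate every stochastic input-output map using hidden layers of $k+m$ units. We determine how far this width can be reduced when depth and weights are unrestricted. For $m\ge2$ and $k\ge6\log_2(k+m)$, no unit can be saved for stochastic maps, and exactly one can be saved for deterministic maps. Feedforward networks compute the latter with width $\max\{k,m\}+2$, which can be about half as much. Below the minimal width, each missing unit costs one bit of log-likelihood but only a factor $\sqrt2$ in the probability of a correct output. Both rates are tight up to absolute constants. The lower bounds come from a sharp function counting theorem for undirected networks with a bottleneck.

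## 1 Introduction

How wide must a network be in order to turn $k$ input bits into $m$ output bits in an arbitrary way? A deep feedforward network can overwrite its input with its output, so about $\max\{k,m\}$ units per layer suffice. In an undirected network the inputs and outputs often sit side by side in the visible layer. The input then has to travel up into the network, and the output has to come back through the same layers. Since undirected connections act in both directions at once, one might expect the same units to carry both signals. In this paper we prove that such sharing saves exactly one unit.

A deep Boltzmann machine (DBM) (Salakhutdinov and Hinton, 2009) is a stack of layers of stochastic binary units with undirected interactions between neighboring layers. Montúfar (2015) proved that DBMs with $n$ units per layer are universal approximators of distributions on $\{0,1\}^n$. His Corollary 2 deduces that width $n=k+m$ suffices for all stochastic maps, and hence for all deterministic maps. He points out that a conditional model need not represent the distribution of its inputs, and asks for corresponding refinements.

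We answer this question for the width. The main difficulty is the lower bound for deterministic maps. There are only finitely many of them, so comparing dimensions gives nothing. Each is described by $m2^k$ bits, whereas the network above a layer of $n-2$ units can supply about $2^{k+m-2}$ real parameters of unlimited precision. We show that these parameters are nevertheless insufficient.

The proof runs the network once on every input and views the list of outputs as a random deterministic map. The laws of this random map span a linear space of small dimension, and that dimension bounds the number of maps that can be approximated. A construction with input weights of rank one matches the count.

We next place the result among earlier work. Universal approximation by narrow directed networks goes back to Sutskever and Hinton (2008), and was refined by Le Roux and Bengio (2010) and Montúfar and Ay (2011). Merkh and Montúfar (2022) treat stochastic maps computed by feedforward networks. Montúfar, Ay and Ghazi-Zahedi (2015) bound the size of conditional Boltzmann machines with one hidden layer, and propose studying multilayer versions. Reinhart and De les Coves (2025, 2026) obtain universality of DBMs from the theory of spin models and study efficient representation.

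The closest earlier lower bound on the width is Proposition 3 of Montúfar (2015), which requires at least $n-1$ units in the first hidden layer. It concerns joint distributions, and its argument does not apply when the input distribution is free. We know of no earlier bound of this kind for input-output maps.

Our counting theorem is a multiclass relative of the theorem of Cover (1965). The quantity it bounds is the maximum likelihood sum of Shtarkov (1987). Its algebraic ingredient is a bound of Conca (2007) on products of linear forms.

Section 2 introduces the model and Section 3 states the results. Section 4 proves the counting theorem. Section 5 gives the matching construction and proves the two main theorems. Section 6 concludes, and the remaining proofs are in the Supplementary Material.

## 2 Definitions

Let $k,m\ge1$, and put
$$X=\{0,1\}^k,\quad Y=\{0,1\}^m,\quad n=k+m,\quad N=2^k,\quad M=2^m .$$
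We identify a binary vector $v$ with the integer $\sum_i2^{i-1}v_i$, which is a linear function of $v$.

A DBM with visible layer $h_0=(x,y)\in X\times Y$ and binary hidden layers $h_1,\dots,h_L$ has joint distribution
$$p(h_0,\dots,h_L)\propto\exp\Big(\sum_{l=0}^{L-1}h_l^\top W_lh_{l+1}+\sum_{l=0}^Lh_l^\top b_l\Big),\tag{1}$$
with arbitrary real weights $W_l$ and biases $b_l$. It represents the stochastic map $p(y|x)$.

The DBM has *width* $w$ if every hidden layer has $w$ units. Let $\mathcal C_w$ be the closure of the set of stochastic maps represented by DBMs of width $w$ and any depth. Adding disconnected units shows that $\mathcal C_w\subseteq\mathcal C_{w+1}$. Throughout, "approximates" means "approximates arbitrarily well".

A deterministic map $f\colon X\to Y$ is identified with the stochastic map satisfying $p(f(x)|x)=1$. Its *error* and *accuracy* at width $w$ are
$$E_w(f)=\inf_{p\in\mathcal C_w}\frac1N\sum_x\log_2\frac1{p(f(x)|x)},\qquad A_w(f)=\max_{p\in\mathcal C_w}\frac1N\sum_xp(f(x)|x).$$
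For a uniform input, these are the least Kullback-Leibler divergence and the greatest probability of sampling the correct output.

A *feedforward layer* is a conditional distribution $q(y|h)=\exp(y^\top(Vh+b))/Z(h)$, where $Z(h)$ normalizes.

## 3 Minimal Width

Several statements assume that
$$k\ge6\log_2n .\tag{2}$$
This implies $N\ge n^6$ and $n\ge30$. Some logarithmic condition is needed, because a single hidden layer of $2^k-1$ units already suffices for all deterministic maps (Montúfar, Ay and Ghazi-Zahedi, 2015, Theorem 21).

**Theorem 1.** *Let $m\ge2$ and assume (2). The smallest width at which DBMs approximate all deterministic maps $X\to Y$ is $k+m-1$. More precisely:*

*(a) A DBM with $(m+1)2^k$ hidden layers of $n-1$ units approximates every deterministic map. This part holds for all $k,m\ge1$.*

*(b) The DBMs whose first hidden layer has at most $n-2$ units, with any number and sizes of further layers, together approximate at most a fraction $e^{-N/20}$ of the deterministic maps.*

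The next theorem describes what narrower networks can still do.

**Theorem 2.** *Assume (2).*

*(a) For $k\le w\le n-1$,*
$$n-w-\log_2e-\log_2(1+2^{k-w})-2n^{-3}\ \le\ E_w(f)\ \le\ n-w-1 .$$

*(b) For $\max\{k,m\}\le w\le n-1$,*
$$2^{-(n-w)/2}\ \le\ A_w(f)\ \le\ 7\cdot2^{-(n-w)/2}.$$

*The upper bound in (a) and the lower bound in (b) hold for every $f$. Each of the other two bounds holds for all but a fraction $2^{-n^3}$ of the maps $f$, even if only the first hidden layer is restricted to $w$ units.*

For example, when $k=m$, a feedforward network of width $k+2$ computes every map (see the Supplementary Material). A DBM needs width $2k-1$, and at width $k+2$ its accuracy on a typical map is $\Theta(2^{-k/2})$.

The width requirement persists exponentially far into the network. The *parameters below layer $l$* are the entries of $W_i$ and $b_i$ with $i<l$.

**Proposition 3.** *Let $m\ge2$. In a DBM architecture that approximates all deterministic maps, every hidden layer with fewer than $2^k/(18k)$ parameters below it has at least $n-1$ units.*

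For stochastic maps, a unit can be saved only when there is a single output.

**Proposition 4.** *Let $n\ge8$. The smallest width at which DBMs approximate all stochastic maps is $n$ if $m\ge2$, and $n-1$ if $m=1$.*

The obstruction concerns getting all output bits right in the same sample. It largely disappears if we only ask for the most probable output, or for a bitwise majority of polynomially many samples.

**Theorem 5.** *Let $w\ge\max\{k,m\}+5\log_2n+12$ and $f\colon X\to Y$. Some $p\in\mathcal C_w$ satisfies*
$$p\big(y_j=f_j(x)\,\big|\,x\big)\ge\frac12+\frac1{6m}\qquad\text{for all }x\text{ and }j.$$
*There is also an element of $\mathcal C_w$ under which $f(x)$ is the unique most probable output for every $x$.*

Finally, the saving in Theorem 1 is special to binary units.

**Theorem 6.** *Let $m\ge2$ and assume (2). If all units are $q$-valued softmax units with $q\ge3$, the smallest width at which DBMs approximate all deterministic maps is $n$.*

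## 4 Bottleneck Structure

Fix the sizes of the layers up to some hidden layer $l$. Suppose that this layer has $H$ joint states $h$ and $P$ parameters below it. Let $\theta\in\mathbb R_{>0}^P$ list the exponentials of these parameters. Summing (1) separately over the lower and the upper hidden layers, as in Proposition 5 of Montúfar (2015), gives
$$p_{\theta,s}(y|x)=\frac{z_{x,y}}{\sum_{y'}z_{x,y'}},\qquad z_{x,y}=\sum_hK_\theta(x,y,h)\,s(h).\tag{3}$$
Here $s$ is the bottom marginal of the DBM formed by layers $l,\dots,L$. The positive function $K_\theta$ is a polynomial of degree at most one in each coordinate of $\theta$.

For lower bounds we let $s$ be any distribution, which covers all upper networks at once. If $l=1$ and this layer has $w\le n-1$ units, then
$$H=2^w,\qquad P=n(w+1)\le n^2,\qquad (N+1)^P\le2^{n^3}.\tag{4}$$

We need two facts from linear algebra. The first is a standard trace argument.

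**Proposition 7.** *If a set $\mathcal P$ of probability distributions on a finite set $F$ spans a linear space of dimension $r$, then $\sum_{f\in F}\sup_{\pi\in\mathcal P}\pi(f)\le r$.*

*Proof.* Choose $\pi_f\in\mathcal P$ for each $f$. The square matrix $(\pi_f(g))_{f,g}$ is stochastic, so its eigenvalues have modulus at most one. Its rank is at most $r$, so at most $r$ eigenvalues, counted with multiplicity, are nonzero. Hence its trace $\sum_f\pi_f(f)$ is at most $r$. ∎

For $t\ge1$ define
$$D(t)=\#\Big\{d\in\{0,\dots,M-1\}^t:\ \sum_id_i\le H-1\Big\}.$$
Dropping the constraints $d_i\le M-1$ shows that
$$D(t)\le\binom{H+t}{t}\le\Big(\frac{e(H+t)}t\Big)^t.\tag{5}$$

The second fact is Corollary 5.10(a) of Conca (2007). We include a short proof.

**Proposition 8.** *Let $|T|=t$, and let $z_{x,y}$, for $x\in T$ and $0\le y<M$, be linear forms on $\mathbb R^H$. The polynomials $z_f=\prod_{x\in T}z_{x,f(x)}$, for $f\colon T\to\{0,\dots,M-1\}$, span a space of dimension at most $D(t)$.*

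*Proof.* An upper bound on the rank of a matrix is preserved under limits. We may therefore assume that any $H$ of the forms are linearly independent.

Write $|f|=\sum_xf(x)$ and suppose $|f|\ge H$. There are $|f|$ forms $z_{x,y}$ with $y<f(x)$, so they span all linear forms. For each $x$ we can thus write
$$z_{x,f(x)}=\sum_{x'\in T}\ell_{x,x'},\qquad\ell_{x,x'}\in\operatorname{span}\{z_{x',y}:y<f(x')\}.$$
The $t\times t$ matrix $\operatorname{diag}(z_{x,f(x)})-(\ell_{x,x'})$ has zero row sums, so its determinant vanishes.

In each term of the fully expanded determinant, column $x'$ contributes either the diagonal summand $z_{x',f(x')}$ or a multiple of some $z_{x',y}$ with $y<f(x')$. Exactly one term takes the first option in every column, and it equals $z_f$. Hence $z_f$ is a linear combination of polynomials $z_g$ with $|g|<|f|$. By induction, those with $|g|\le H-1$ span all the others. ∎

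**Theorem 9 (Function counting).** *For every nonempty set $T\subseteq X$ of $t$ inputs,*
$$\sum_{f\colon T\to Y}\ \sup_{\theta,s}\ \prod_{x\in T}p_{\theta,s}(f(x)|x)\ \le\ (t+1)^PD(t).$$
*If $\theta$ is fixed and only $s$ varies, the sum is at most $D(t)$.*

*Proof.* The function $f\mapsto\prod_{x\in T}p_{\theta,s}(f(x)|x)$ is a probability distribution on $Y^T$. By (3), it is a scalar multiple of the vector $(z_f(\theta,s))_f$.

For fixed $\theta$, the span of these vectors has the same dimension as the span of the polynomials $z_f(\theta,\cdot)$, since row rank equals column rank. By Proposition 8 this dimension is at most $D(t)$.

Each $z_f$ has degree at most $t$ in every coordinate of $\theta$. By Lagrange interpolation, $(z_f(\theta,s))_f$ is a linear combination of the vectors $(z_f(\theta',s))_f$ with $\theta'\in\{1,\dots,t+1\}^P$. So all the vectors together span a space of dimension at most $(t+1)^PD(t)$. Proposition 7 gives both claims. ∎

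By continuity, the theorem also covers limits of the maps (3). The ratio $D(N)/M^N$ is the probability that $N$ independent uniform elements of $\{0,\dots,M-1\}$ have sum less than $H$. It passes from nearly zero to nearly one at $H\approx N(M-1)/2$, which is half the dimension of the set of stochastic maps. For $M=2$ this is Cover's threshold of two patterns per parameter.

## 5 Capacity Analysis

We now show that DBMs attain this count. From here on the bottleneck is the first hidden layer, with $w$ units and $H=2^w$ states.

### 5.1 Using the backward signal

The upper network can supply any distribution $s$, at a depth controlled by its support. The following statement is obtained by the method of Montúfar (2015), and is proved in the Supplementary Material.

**Proposition 10.** *Let $S\subseteq\{0,1\}^w$ be connected by edges of the cube. A DBM with $|S|+1$ layers of $w$ units, counting the bottom one, approximates every distribution supported in $S$ as its bottom marginal.*

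Since (3) is continuous in $s$, all maps of that form lie in $\mathcal C_w$.

Montúfar cancels the signal that the visible layer sends upward. We cancel only the part that comes from the outputs. The part that comes from the inputs selects a slab of hidden states through a convex potential, a device familiar from the theory of monotone maps (Rockafellar, 1966).

**Proposition 11.** *Let $u$ be an affine function on $\{0,1\}^w$, let $c_0\le\dots\le c_N$ be real, and put $B_x=\{h:c_x\le u(h)\le c_{x+1}\}$. Let $\sigma\ge0$ be a function on $\{0,1\}^w$ with positive sum on each $B_x$. Let $q$ be a feedforward layer or a limit of such layers. Then*
$$p(y|x)=\frac{\sum_{h\in B_x}\sigma(h)\,q(y|h)}{\sum_{h\in B_x}\sigma(h)}$$
*is a limit of maps (3) in which $s$ has the same support as $\sigma$. In particular, $p\in\mathcal C_w$.*

*Proof.* It suffices to treat $q(y|h)=\exp(y^\top(Vh+b))/Z(h)$. Put
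$$\psi(r)=-r+\sum_{i=0}^N\max\{r-c_i,0\}.$$
Its slope is at most $x-1$ to the left of $c_x$, equals $x$ between $c_x$ and $c_{x+1}$, and is at least $x+1$ to the right of $c_{x+1}$. So $xr-\psi(r)$ is maximal exactly on $[c_x,c_{x+1}]$.

The integer $x$ is linear in the input bits, so we can choose
$$K_\theta(x,y,h)=\exp\big(\omega\,x\,u(h)+y^\top(Vh+b)\big),\qquad s(h)\propto\frac{\sigma(h)\,e^{-\omega\psi(u(h))}}{Z(h)}.$$
Then $p_{\theta,s}(\cdot|x)$ is the mixture of the $q(\cdot|h)$ with weights proportional to
$$\sigma(h)\exp\big(\omega\,[\,x\,u(h)-\psi(u(h))\,]\big).$$
As $\omega\to\infty$, these weights converge to the normalized restriction of $\sigma$ to $B_x$. ∎

Let $\bar f=M-1-f$ denote the bitwise complement of $f$.

**Corollary 12.** *Let $w\ge m$, and let $0\le a_0\le\dots\le a_{N-1}\le H-1$ be integers. The map $f(x)=a_x\bmod M$ and its complement are limits of maps (3) with $s$ supported on $\{a_0,\dots,a_{N-1}\}$.*

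*Proof.* Let $u(h)$ be the integer $h$, and let $\sigma$ be the indicator of $\{a_0,\dots,a_{N-1}\}$. Take $c_0=a_0$, $c_N=a_{N-1}$, and $c_x=(a_{x-1}+a_x)/2$ for $0<x<N$. The only state in $B_x$ with $\sigma>0$ is $a_x$, even when the sequence has repetitions. Let $q$ copy, or negate, the $m$ lowest bits of $h$. ∎

### 5.2 Proof of Theorem 1

Encode a map $f$ by its increments
$$d_0=f(0),\qquad d_x=\big(f(x)-f(x-1)\big)\bmod M\quad(0<x<N).$$
This is a bijection from the deterministic maps to $\{0,\dots,M-1\}^N$. The partial sums $a_x=d_0+\dots+d_x$ are nondecreasing and satisfy $a_x\equiv f(x)\pmod M$. Hence Corollary 12 applies whenever $\sum_xd_x\le H-1$.

Exactly $D(N)$ maps satisfy this condition, and the parameters $\theta$ used for them do not depend on $f$. So for $w\ge m$, the bound $D(N)$ of Theorem 9 for fixed $\theta$ is best possible.

*Sufficiency.* Let $w=n-1$, so that $H=NM/2$. The increments $\bar d_x$ of $\bar f$ satisfy $d_0+\bar d_0=M-1$ and $d_x+\bar d_x\in\{0,M\}$ for $x>0$. Therefore
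$$\sum_xd_x+\sum_x\bar d_x\le NM-1=2H-1 .$$
One of the two sums is at most $H-1$. In either case Corollary 12 yields $f$, with $s$ supported on at most $N$ states.

The $N/2$ states whose $m$ lowest bits vanish form a connected set. Each support point can be attached to it by adding at most $m$ states. Proposition 10 then requires at most $N/2+mN+1\le(m+1)N$ hidden layers, and any surplus layers can be left disconnected. This proves (a).

*Necessity.* Consider a hidden layer with at most $n-2$ units and $P$ parameters below it. Since $M\ge4$, we have $H\le NM/4\le N(M-1)/3$. Thus $D(N)/M^N$ is at most the probability that $N$ independent variables in $[0,1]$ with mean $1/2$ have average at most $1/3$. By Hoeffding's inequality this is at most $e^{-N/18}$.

Every map that can be approximated contributes $1$ to the sum in Theorem 9 with $T=X$. The fraction of such maps is therefore at most
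$$(N+1)^Pe^{-N/18}.\tag{6}$$
For the first hidden layer, (2) and (4) give $(N+1)^P\le e^{n^3}\le e^{N/180}$. This proves (b). ∎

Proposition 3 also follows. It is vacuous for $k=1$. For $k\ge2$ we have $N+1\le e^k$, so (6) is less than one when $P<N/(18k)$.

### 5.3 Proof of Theorem 2

*Upper bound on the error.* Apply Theorem 1(a) to the first $w-k+1$ output bits, and leave the other $n-w-1$ output bits disconnected and uniform.

*Lower bound on the error.* By Theorem 9, (4) and (5), the average of $\sup_p\prod_xp(f(x)|x)$ over all $f$ is at most $2^{n^3}\big(e(1+H/N)/M\big)^N$. By Markov's inequality, all but a fraction $2^{-n^3}$ of the maps satisfy
$$\sup_p\prod_xp(f(x)|x)\le2^{2n^3}\Big(\frac{e(1+H/N)}M\Big)^N.$$
Take logarithms and divide by $-N$. The claim follows from $N\ge n^6$ and $1+H/N=2^{w-k}(1+2^{k-w})$.

*Lower bound on the accuracy.* Put $\rho=2^{-(n-w)/2}$ and $B=H/M$, so that $\rho N=\sqrt{NB}$. Split $X$ into consecutive blocks $j=0,\dots,B-1$ of length $N/B$. Let $\alpha_j$ and $\beta_j$ be the lengths of the longest nondecreasing and nonincreasing subsequences of $f$ in block $j$. The theorem of Erdős and Szekeres (1935) gives $\alpha_j\beta_j\ge N/B$, and hence
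$$\sum_j(\alpha_j+\beta_j)\ge2B\sqrt{N/B}=2\rho N .$$

Complementing $f$ exchanges $\alpha_j$ and $\beta_j$, and Corollary 12 covers complements. So we may assume $\sum_j\alpha_j\ge\rho N$. On a longest nondecreasing subsequence in block $j$, set $a_x=jM+f(x)$. These values are nondecreasing across all blocks and are at most $H-1$. Extend them to a nondecreasing sequence on $X$ by repeating values. Corollary 12 gives a map in $\mathcal C_w$ that agrees with $f$ on at least $\rho N$ inputs.

*Upper bound on the accuracy.* Since $H\ge M$, we have $\rho N\ge\sqrt N\ge n^3$. Put $t=\lceil6\rho N\rceil\le7\rho N$. If $t>N$ the bound is trivial, so assume $t\le N\le H$. Define
$$Q(f)=\sum_{|T|=t}\ \sup_p\prod_{x\in T}p(f(x)|x).$$

Suppose some $p$ has $\sum_xp(f(x)|x)\ge t$. Sample an output independently for each input, and let $R$ count the correct ones. Every integer $R\ge0$ satisfies $\binom Rt\ge R-t+1$. Therefore
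$$Q(f)\ge\mathbb E\binom Rt\ge\mathbb E R-t+1\ge1 .$$

On the other hand, by Theorem 9, (4) and (5), the average of $Q$ over all $f$ is at most
$$\binom Nt M^{-t}\,2^{n^3}\Big(\frac{2eH}t\Big)^t\le2^{n^3}\Big(\frac{2e^2\rho^2N^2}{t^2}\Big)^t\le2^{n^3}\Big(\frac{e^2}{18}\Big)^t\le2^{n^3-t}\le2^{-5n^3}.$$
So all but a fraction $2^{-5n^3}$ of the maps have accuracy at most $t/N\le7\rho$. ∎

## 6 Conclusion

When a DBM receives its inputs and returns its outputs in the same layer, their widths add. The width $k+m$ inherited from joint universal approximation is optimal up to one unit, even for deterministic targets and at unlimited depth. The reason is that everything above a layer enters the model linearly, through one distribution on the states of that layer.

Narrower networks behave differently under different criteria. Each missing unit halves the likelihood per input, but lowers the accuracy only by a factor $\sqrt2$. The most probable output can remain correct down to width $\max\{k,m\}+O(\log n)$.

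Two finer questions remain open. One is to find the exact constants in Theorem 2. The other concerns deterministic maps with a single output. For large $k$, Theorem 1(a) and Theorem 9 leave the minimal width at $k-1$ or $k$, since width $k-1$ lies exactly at the counting threshold.

## Supplementary Material

### Proof of Proposition 10

We use Proposition 8 of Montúfar (2015), which states the following. Suppose a DBM approximates every distribution $s$ supported in a set $S'$ as its bottom marginal. Then the DBM with one more layer at the bottom approximates $\sum_hq(\cdot|h)s(h)$ for every such $s$ and every feedforward layer $q$.

We induct on $|S|$. A point mass is approximated using biases alone. For $|S|>1$, let $v'$ be a leaf of a spanning tree of $S$, let $v$ be its neighbor in the tree, and put $S'=S\setminus\{v'\}$. Every distribution with support $S$ arises from one on $S'$ by moving a fraction $\tau\in(0,1)$ of the mass at $v$ to $v'$. Distributions with smaller support are limits of these.

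After relabeling bits, we may assume that $v=0$ and that $v'$ is the $j$-th unit vector. Consider the feedforward layer in which unit $i\ne j$ has log-odds $\omega(2h_i-1)$, and unit $j$ has log-odds
$$\omega\Big(w\,h_j-\sum_{i\ne j}h_i\Big)+\ln\frac\tau{1-\tau}.$$
As $\omega\to\infty$, it fixes every state other than $v$ and sends $v$ to $v'$ with probability $\tau$, leaving it at $v$ otherwise. ∎

### Stochastic maps

*Proof of Proposition 4.* The lower bounds are parameter counts. For $w\le n-1$, the maps (3) form a semialgebraic set of dimension at most $2^w-1+n^2$, and so does their closure. For $n\ge8$ this is less than $2^w+2^{n-2}$.

The set of all stochastic maps has dimension $N(M-1)$. For $m\ge2$ this is at least $2^{n-1}+2^{n-2}$, which excludes $w\le n-1$. For $m=1$ it equals $2^{n-1}$, which excludes $w\le n-2$.

Width $n$ suffices by Corollary 2 of Montúfar (2015). It remains to treat $m=1$ and $w=k$. By density, we may assume that the target probabilities $\pi(x)$ of the output $1$ are distinct and lie in $(0,1)$. Flipping input bits preserves $\mathcal C_w$, so we may assume that the largest is $\beta=\pi(N-1)$. Choose $0<\alpha<\min_x\pi(x)$. Let $q(1|h)$ equal $\alpha$ for even $h$ and $\beta$ for odd $h$. This is a feedforward layer, as it depends on one bit.

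Apply Proposition 11 with $u(h)=h$, $c_x=x$ for $x<N$, and $c_N=N-1$. Then $B_{N-1}=\{N-1\}$, which gives the correct value $\beta$. For $x<N-1$, the set $B_x=\{x,x+1\}$ has one state of each parity. Since $\alpha<\pi(x)<\beta$, there is a positive ratio $\sigma(x+1)/\sigma(x)$ that gives the value $\pi(x)$. These ratios define $\sigma$ recursively. ∎

### Individual bits and most probable outputs

*Proof of Theorem 5.* We give each input a slab in which $m$ hidden bits are nearly uniform in pairs. The slabs come from pairwise independent hashing, as in the leftover hash lemma (Impagliazzo, Levin and Luby, 1989). Put
$$d=\max\{k,m\}+7+\lceil4\log_2m\rceil,\qquad R=2N,\qquad\lambda=2^d/R\ge64m^4,\qquad\delta=\lambda/(4m).$$

Choose $a_0,\dots,a_d$ independently and uniformly from $\{0,\dots,R-1\}$. For $v\in\{0,1\}^d$ let $g(v)=a_0+\sum_ia_iv_i$. The residues $g(v)\bmod R$ are uniform and pairwise independent, because for $v\ne v'$ the difference $g(v)-g(v')$ omits $a_0$ and contains some $a_i$ with coefficient $\pm1$.

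Write $\chi_j(v)=2v_j-1$. For $0\le r<R$ and $J\subseteq\{1,\dots,m\}$ with $|J|\le2$, let
$$S_r(J)=\sum_{v:\ g(v)\equiv r\ (\mathrm{mod}\ R)}\ \prod_{j\in J}\chi_j(v).$$
This has variance at most $\lambda$. Its mean is $\lambda$ if $J=\emptyset$ and $0$ otherwise.

Call $r$ *good* if every $S_r(J)$ is within $\delta$ of its mean. There are at most $2m^2$ sets $J$. By Chebyshev's inequality, $r$ fails to be good with probability at most $2m^2\lambda/\delta^2\le1/2$. We can therefore fix $g$ with $N$ good residues $r_0<\dots<r_{N-1}$.

Take hidden states $h=(v,\kappa)$, where the integer $\kappa$ has $\lceil\log_2(d+1)\rceil$ bits. Since $d+1\le8n$, this uses at most $\max\{k,m\}+5\log_2n+12$ units. Let $u(v,\kappa)=g(v)-R\kappa$. As $0\le g(v)<(d+1)R$, the level set $\{u=r_x\}$ projects bijectively onto $\{v:g(v)\equiv r_x\}$. Choose the cut points in Proposition 11 so that $[c_x,c_{x+1}]$ contains $r_x$ and no other chosen residue.

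On the level set $\{u=r_x\}$, put $\epsilon_j=2f_j(x)-1$ and
$$\sigma(v,\kappa)=1+\frac1m\sum_{j=1}^m\epsilon_j\chi_j(v)\ \ge0 .$$
Let $\sigma$ vanish off these $N$ level sets. Since $r_x$ is good, the sum of $\sigma$ over $B_x$ is within $2\delta\le\lambda/2$ of $\lambda$. Moreover, for each $i\le m$,
$$\sum_{B_x}\sigma\,\epsilon_i\chi_i=\epsilon_iS_{r_x}(\{i\})+\frac1mS_{r_x}(\emptyset)+\frac1m\sum_{j\ne i}\epsilon_i\epsilon_jS_{r_x}(\{i,j\})\ \ge\ \frac\lambda m-2\delta=\frac\lambda{2m}.$$
So the $\sigma$-weighted mean $\mu_i(x)$ of $\chi_i$ on $B_x$ satisfies $\epsilon_i\mu_i(x)\ge1/(3m)$.

Apply Proposition 11 with the noisy copy layer
$$q(y|h)=2^{-m}\prod_{j=1}^m\big(1+\gamma\,\chi_j(y)\chi_j(v)\big),\qquad0<\gamma\le1 .$$
The choice $\gamma=1$ gives the first claim. As $\gamma\to0$,
$$2^mp(y|x)=1+\gamma\sum_j\chi_j(y)\mu_j(x)+O(\gamma^2).$$
The linear term has the unique maximizer $y=f(x)$. There are finitely many inputs, so a small enough $\gamma$ gives the second claim. ∎

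### Softmax units

*Proof of Theorem 6.* Theorem 4 of Montúfar (2015) states that softmax DBMs of width $n$ approximate all joint distributions of the visible units. So width $n$ suffices.

For the lower bound, encode each unit by its indicator vector. Section 4 then applies unchanged with $N=q^k$ and $M=q^m$. A first hidden layer of at most $n-1$ units has $P\le q^2n^2$ and $H\le NM/q$. Since $q\ge3$ and $M\ge9$, we have $H\le\frac38N(M-1)$. Hoeffding's inequality gives $D(N)/M^N\le e^{-N/32}$.

Now $P\ln(N+1)\le q^3n^3$, while (2) gives $N\ge q^32^{k-3}\ge q^3n^6/8>32q^3n^3$. Hence $(N+1)^PD(N)<M^N$, and by Theorem 9 some map cannot be approximated. ∎

### Depth at the minimal width

An entire DBM with $P$ parameters has the form (3) with $H=1$, and then $D(N)=1$. If it approximates all deterministic maps, Theorem 9 gives $M^N\le(N+1)^P$, so $P\ge m2^k/n$. With $L$ hidden layers of $n-1$ units we have $P\le(L+1)n^2$. Thus $L+1\ge m2^k/n^3$, and the depth in Theorem 1(a) is optimal up to a factor $O(n^3)$.

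### Comparison with feedforward networks

The feedforward width quoted above is elementary. It follows by rewriting one state at a time, in the manner of Sutskever and Hinton (2008).

Use a register $r$ of $\max\{k,m\}$ units, initially holding $x$ padded with zeros, together with a flag $g=0$ and a detector $\eta$. Add two layers for each $a\in X$. The first copies $r$ and $g$, and sets $\eta=1$ exactly when $r$ holds $a$ and $g=0$. The second replaces $g$ by $g\vee\eta$. For $j\le m$, it replaces $r_j$ by $r_j\vee\eta$ if $f_j(a)=1$, and by $r_j\wedge\neg\eta$ otherwise. The other register bits are copied.

All of these are threshold functions, and at the end the first $m$ bits of the register hold $f(x)$. Here the inputs and outputs lie at opposite ends of the network, so no layer has to serve both. Theorem 1 gives the exact width needed when an undirected network has them at the same end.
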